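\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\begin{document}

\mainmatter

\title{The Limits of Neutrality in Replicated Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suksompong (2015) showed by a potential argument that \textit{subset-neutral hedonic games} have Nash stable partitions. The argument survives when the players are replicated and when the partition is subject to linear quotas. We first show that in this form it cannot be extended: a game with strict preferences is subset-neutral if and only if Nash deviations converge in all of its replicas, and if and only if all of its replicas have a Nash stable partition under all satisfiable linear quotas. We then determine how well the failure of neutrality can be hidden. For $n$ players, in the worst case, $\Theta(2^n)$ copies of each player are needed to expose it, and the shortest cycle of deviations has length $2^{\Theta(2^n)}$. When a game is subset-neutral, its integer weights need $\Theta(2^n)$ bits in the worst case. The lower bounds hold for strict subset-additive games in which only teams of at most three players have value. Finally, we show that deciding whether a game given in this form is subset-neutral is EXP-complete.
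\end{abstract}

\section{Introduction}

Many coalitions are formed out of a large population with a small number of roles. A hospital staffs many operating teams with surgeons, anesthetists, and nurses, and a music school forms many ensembles from a few kinds of instrumentalists. In such settings, people care about which roles are present in their group, and an organizer may limit how many groups of each kind can form. One would like to know which preferences lead to a stable outcome regardless of the size of the population and of these limits.

Bogomolnaia and Jackson (2002) proved that symmetric additively separable hedonic games have a \textit{Nash stable} partition. Suksompong (2015) extended their theorem to \textit{subset-neutral} games, in which every team of players has a weight and a player adds up the weights of the teams that she belongs to within her coalition. He also showed that if the members of a team may value it differently, the resulting \textit{subset-additive} games comprise all hedonic games. Both existence proofs use a potential function, so they also show that deviations converge, and they tolerate constraints on the partition; see Bullinger et al.\ (2025) for bounds on coalition sizes in the symmetric additively separable case. As for what neutrality says about the preferences themselves, Suksompong observed that it forbids preference cycles among pairs but allows them among larger coalitions.

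In this paper, we show that for strict preferences, subset-neutrality is exactly the condition under which these guarantees hold for every number of copies of the players, where a coalition contains at most one copy of each player (Theorem~\ref{thm:char}). Our main results are lower bounds. We construct an $n$-player game that is not subset-neutral, but in which deviations converge as long as there are fewer than $2^{n-22}$ copies of each player, and in which every cycle of deviations has length at least $2^{2^{n-22}}$. We also construct a subset-neutral game that has a subset-additive description of polynomial size, but whose integer neutral weights need $\Omega(2^n)$ bits (Theorem~\ref{thm:lower}). The number of copies, the logarithm of the cycle length, and the number of bits are all optimal up to constant factors. Finally, we show that recognizing subset-neutrality is EXP-complete for subset-additive games with teams of size at most three (Theorem~\ref{thm:exp}).

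The closest converse results that we know concern cardinal payoffs. Gopalakrishnan et al.\ (2014) characterized the cost sharing rules that guarantee pure equilibria and found that they all yield potential games, and Kukushkin (2007) proved the necessity of additive aggregation in congestion games. In those models a player combines payoffs from several resources, whereas here she belongs to one coalition and only has a ranking. The duality behind Theorem~\ref{thm:char} is classical. It underlies the cancellation conditions of Kraft et al.\ (1959) and Scott (1964), as well as the link between invariants and cycles in Petri nets (see Murata, 1989). To our knowledge, neither the characterization of subset-neutrality nor any of the lower bounds above has appeared before.

\section{Definitions and notation}

In this section, we recall the classes of games that we need and introduce replicas.

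A \textit{hedonic game} $G$ consists of a set $N$ of $n$ players and, for each $i\in N$, a complete and transitive relation $\succeq_i$ on the subsets of $N$ that contain $i$. The game is \textit{strict} if no player is indifferent between two distinct coalitions.

\begin{definition}
A game is \textit{subset-additive} with values $v_i(S)$ if each player $i$ ranks the coalitions $C\ni i$ according to $\sum_{i\in S\subseteq C}v_i(S)$. It is \textit{$3$-additive} if the values can be chosen so that $v_i(S)=0$ whenever $|S|>3$. It is \textit{subset-neutral} with weights $w$ if they can be chosen so that $v_i(S)=w(S)$ for all $i\in S$.
\end{definition}

We write $z_j$ for the indicator that player $j$ belongs to the set under consideration. A game is thus $3$-additive if each player has a utility function that is a polynomial of degree at most two in the indicators of the other players.

A \textit{potential} is a function $P:2^N\to\mathbb{R}$ with $P(\emptyset)=0$. For $i\in C$, let $\partial_iP(C)=P(C)-P(C\setminus\{i\})$. The formula $P(C)=\sum_{\emptyset\neq S\subseteq C}w(S)$ is a bijection between weights and potentials, and it gives $\partial_iP(C)=\sum_{i\in S\subseteq C}w(S)$. Hence a game is subset-neutral exactly when some potential $P$ \textit{represents} it, meaning that each player $i$ ranks coalitions according to $\partial_iP$.

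\begin{definition}
The \textit{replica} $G^r$ has $r$ copies of every player of $G$. A coalition of $G^r$ contains at most one copy of each player, and its \textit{composition} is the corresponding subset of $N$. A copy of $i$ compares coalitions by applying $\succeq_i$ to their compositions.
\end{definition}

In particular, $G^1=G$. The \textit{census} $c(\pi)$ of a partition $\pi$ of $G^r$ is the vector, indexed by the nonempty subsets of $N$, that counts the coalitions of each composition. Two partitions have the same census exactly when they differ by a renaming of copies.

\begin{definition}
A \textit{move} is a triple $(i,D,C)$ with $C\succ_i D$. It is \textit{welcome} if $C\succeq_j C\setminus\{i\}$ for all $j\in C\setminus\{i\}$. A \textit{deviation} by this move takes a copy of $i$ out of a coalition of composition $D$ and adds her to a coalition of composition $C\setminus\{i\}$, or leaves her alone if $C=\{i\}$. A \textit{cycle} is a nonempty sequence of deviations that ends with the census with which it began.
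\end{definition}

All sequences of deviations in a replica are finite if and only if the replica has no cycle.

\begin{definition}
A \textit{quota system} for $G^r$ is a finite set of linear inequalities on the census that is satisfied by at least one partition. Partitions that satisfy it are \textit{feasible}. A feasible partition is \textit{Nash stable} if no deviation leads from it to a feasible partition, and \textit{individually stable} if no deviation by a welcome move does.
\end{definition}

Quotas can, for instance, fix the number of coalitions, bound their sizes, or bound the share of coalitions that contain a given role. With no quotas we recover the usual stability notions, and with size bounds we recover the feasible stability notions of Bullinger et al.\ (2025).

Let $[C]$ be the unit vector of the composition $C$, with $[\emptyset]=0$. For a move $m=(i,D,C)$, define
\[\mathrm{in}(m)=[D]+[C\setminus\{i\}],\qquad \mathrm{out}(m)=[C]+[D\setminus\{i\}].\]
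A deviation by $m$ is possible at $\pi$ exactly when $c(\pi)\geq\mathrm{in}(m)$, and it adds $\delta(m)=\mathrm{out}(m)-\mathrm{in}(m)$ to the census. For every potential $P$,
\begin{equation}\label{eq:gain}
P\cdot\delta(m)=\partial_iP(C)-\partial_iP(D).
\end{equation}
A nonempty set of moves is \textit{balanced} if some combination of their vectors $\delta(m)$ with positive coefficients is zero. The moves used in a cycle form a balanced set.

\section{Neutrality and replication}

In this section, we characterize the strict subset-neutral games and prove the upper bounds that our constructions will match. We begin by turning a balanced set into an unstable population of bounded size.

\begin{lemma}\label{lem:balanced}
Let $\mathcal{M}$ be a balanced set of moves and let $r\geq 2^{n+1}$. There is a quota system for $G^r$ such that from every feasible partition, some deviation by a move in $\mathcal{M}$ leads to a feasible partition. Moreover, $G^r$ has a cycle of length at most $2^{3\cdot 2^n}$ that uses only moves in $\mathcal{M}$.
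\end{lemma}

\begin{proof}
The vectors $\delta(m)$ have $2^n-1$ coordinates. By Carath\'eodory's theorem, there are $m_1,\ldots,m_k\in\mathcal{M}$ with $k\leq 2^n$ and $\lambda_1,\ldots,\lambda_k>0$ such that $\sum_j\lambda_j\delta(m_j)=0$. Each vector $\mathrm{in}(m_j)$ uses at most two copies of any player. We can therefore choose a nonnegative integer vector $c_0$, supported on singletons, such that $c_0+\sum_j\mathrm{in}(m_j)$ is the census of a partition of $G^r$. The polytope
\[Z=\Big\{c_0+\sum_{j=1}^k\big((1-\theta_j)\,\mathrm{in}(m_j)+\theta_j\,\mathrm{out}(m_j)\big) : \theta\in[0,1]^k\Big\}\]
contains this census, so the inequalities that define $Z$ form a quota system.

Let $\pi$ be feasible, with census given by $\theta$. Subtracting a multiple of $\lambda$ from $\theta$ does not change the corresponding point. Subtracting $(\min_j\theta_j/\lambda_j)\lambda$, we may assume that $\theta\in[0,1]^k$ has a coordinate $\theta_j=0$. Then $c(\pi)\geq\mathrm{in}(m_j)$, so a deviation by $m_j$ is possible. The new census is obtained by setting $\theta_j=1$, and hence lies in $Z$.

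For every feasible $\pi$, the vector $c(\pi)-c_0$ has $2^n-1$ nonnegative integer coordinates whose sum is at most $2k\leq 2^{n+1}$. There are at most $\binom{2^{n+1}+2^n-1}{2^n-1}\leq 2^{3\cdot 2^n}$ such vectors. A census is thus repeated within that many of the deviations above. \qed
\end{proof}

\begin{theorem}\label{thm:char}
Let $G$ be a strict game with $n$ players, and fix any $r\geq 2^{n+1}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $G$ is subset-neutral.
\item No replica of $G$ has a cycle.
\item Every replica of $G$ has a Nash stable partition under every quota system.
\item $G^r$ has no cycle.
\item $G^r$ has a Nash stable partition under every quota system.
\end{enumerate}
\end{theorem}

\begin{proof}
That (a) implies (b) is Suksompong's argument: if $P$ represents $G$, then by (\ref{eq:gain}) every deviation increases $P\cdot c(\pi)$. In a replica without cycles, a sequence of deviations through feasible partitions must stop, so (b) implies (c) and (d) implies (e). Clearly (b) implies (d) and (c) implies (e).

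Assume (e). By Lemma~\ref{lem:balanced}, no set of moves is balanced. Gordan's theorem states that if no nontrivial nonnegative combination of finitely many vectors is zero, then some vector has a positive inner product with all of them. Hence there is a potential $P$ with $\partial_iP(C)>\partial_iP(D)$ whenever $C\succ_i D$. Since $G$ is strict, $P$ represents it. \qed
\end{proof}

For a game with ties, the same proof shows that each of (b)--(e) holds if and only if some subset-neutral game retains all of its strict preferences. The next example shows that replication cannot be omitted from the theorem, and that quotas cannot be omitted from (c) and (e).

\begin{example}
Let $N=\{1,2,3\}$, and let all players follow the ranking
\[\{1\}\succ\{2\}\succ\{3\}\succ\{2,3\}\succ\{1,2,3\}\succ\{1,3\}\succ\{1,2\}.\]
The partition into singletons admits no deviation in any replica. The game itself has no cycle, since no deviation creates the grand coalition and a deviation from one pair to another goes up the ranking. Now take coalitions of compositions $\{1,3\}$ and $\{2,3\}$ in $G^2$. The copy of 1 joins the second coalition, and the copy of 2 then leaves it for the abandoned copy of 3. This is a cycle, so the game is not subset-neutral.
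\end{example}

The size of the weights is bounded by a standard determinant estimate.

\begin{proposition}\label{prop:weights}
Every subset-neutral game with $n$ players has integer weights of absolute value at most $2^n\cdot 3^{2^n}$.
\end{proposition}

\begin{proof}
Require $\partial_iP(C)-\partial_iP(D)$ to be at least 1 if $C\succ_iD$, and to be 0 if $i$ is indifferent between $C\neq D$. These constraints define a nonempty polyhedron, and each has at most four nonzero coefficients, all equal to $\pm1$. A minimal face of the polyhedron contains a point $P$ obtained by setting some coordinates to zero and solving a nonsingular square subsystem, of order less than $2^n$, with equality. Multiply $P$ by the absolute value of the determinant of this subsystem. The result still represents the game. By Cramer's rule, its nonzero coordinates are, up to sign, determinants of $\{0,\pm1\}$-matrices with at most five nonzero entries per row. By Hadamard's inequality they are at most $3^{2^n}$ in absolute value. Finally, $w(S)=\sum_{C\subseteq S}(-1)^{|S\setminus C|}P(C)$. \qed
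\end{proof}

\section{Games from systems of inequalities}

In this section, we show how a $3$-additive game can express a system of exponentially many linear inequalities. The idea is that the gain of a player $a$ from the presence of $b$ must, under neutrality, equal the gain of $b$ from the presence of $a$, and that there is one such gain for every set of other players. The preferences of $a$ will compare sums of these gains, and those of $b$ will link the gains that stand for the same variable. As in the example of Kraft et al.\ (1959), we obtain the preferences by breaking the ties of representable ones.

A \textit{system} $\Sigma$ has variables of two sorts, $\alpha$-variables and $\beta$-variables, and a finite list of inequalities of the form
\[\alpha+\beta>\beta'+\alpha',\]
where $\alpha,\alpha'$ are of the first sort and $\beta,\beta'$ are of the second. A variable may appear on both sides. The inequalities are numbered by distinct integers, and so are the variables. A \textit{refutation} of $\Sigma$ consists of nonnegative integers $\mu_e$, not all zero, such that all variables cancel when we add up $\mu_e$ copies of each inequality $e$. A system with a refutation has no solution.

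An \textit{occurrence} $o=(e,k)$ is the $k$th term, from left to right, of inequality $e$. Let $y(o)$ be four times the number of its variable, and define $x(o)$, $\ell(o)$, and $s(o)$ by the following table.
\[
\begin{array}{c|cccc}
k & \quad 1\quad & \quad 2\quad & \quad 3\quad & \quad 4\quad\\ \hline
x(o) & 4e & 4e+1 & 4e & 4e+2\\
\ell(o) & 1 & 2 & 2 & 1\\
s(o) & 1 & 1 & -1 & -1
\end{array}
\]
Thus $\ell$ records the sort of the variable and $s$ records its side.

Let $H=\{1,\ldots,h\}$. We call a function on the subsets of $H$ \textit{affine} or \textit{quadratic} if it is a polynomial with integer coefficients in $z_1,\ldots,z_h$ of degree at most one or two, respectively. The affine function $\nu=\sum_j2^{j-1}z_j$ is injective and satisfies $0\leq\nu<2^h$.

\begin{definition}
An \textit{encoding} of $\Sigma$ on $H$ assigns distinct sets $L_o\subseteq H$, called \textit{labels}, to the occurrences. It also provides affine functions $x,y,\ell,s$ and a quadratic function $Q$ with the following properties.
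\begin{enumerate}[(E1)]
\item At $L_o$, the functions $x,y,\ell,s$ take the values $x(o),y(o),\ell(o),s(o)$. Moreover, $\ell\geq1$ on all subsets of $H$.
\item $Q$ vanishes exactly on the labels and is injective on the remaining subsets.
\item Let $L$ be a label, $j\in L$, and $L'=L\setminus\{j\}$. If $L'$ is not a label, then $Q(L')<0$. If $L'$ is a label, then $\ell(L)=\ell(L')$, and the numbers $x(L)-x(L')$ and $y(L)-y(L')$ are positive and distinct.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:game}
Given the five polynomials of an encoding of $\Sigma$ on $H$, with coefficients of at most $\kappa$ bits, we can construct in polynomial time a strict $3$-additive game $G$ with $h+2$ players and integer values of $O(h+\kappa)$ bits such that the following hold.
\begin{enumerate}[(i)]
\item Every move in a balanced set is welcome.
\item Every cycle in a replica $G^r$ yields a refutation $\mu$ of $\Sigma$ such that the cycle has length at least $\max_e\mu_e$, and each $j\in H$ belongs to at most $r$ labels $L_{(e,k)}$ with $\mu_e>0$.
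\item $G$ is subset-neutral if and only if $\Sigma$ has a real solution.
\item If $G$ is subset-neutral with integer weights $w$, then $\Sigma$ has a solution in positive integers that are at most $2^h\max_S|w(S)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=H\cup\{a,b\}$. For $L\subseteq H$, we abbreviate $L\cup\{a\}$, $L\cup\{b\}$, and $L\cup\{a,b\}$ by $La$, $Lb$, and $Lab$. Functions on subsets of $H$ are applied to a coalition by intersecting it with $H$. Let $R$ be an integer upper bound on $|x|$, $|y|$, and $\ell$, let $M=13R$, and define the potential
\[P_0=M'\nu^2+z_a(x+MQ)+z_b(y+2MQ)+z_az_b\,\ell,\]
where the integer $M'$ is chosen below. We first find the ties in the game that $P_0$ represents.

\smallskip
\textit{Players in $H$.} Let $j\in L\subseteq H$, and write $\Delta F=F(L)-F(L\setminus\{j\})$. On the four coalitions $L,La,Lb,Lab$ we have
\[\partial_jP_0=M'\big(2^j\nu(L)-4^{j-1}\big)+z_a(\Delta x+M\Delta Q)+z_b(\Delta y+2M\Delta Q)+z_az_b\,\Delta\ell.\]
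Choose $M'$ to exceed the absolute value of the sum of the last three terms, for all $j$ and all coalitions. Then $j$ has no tie between coalitions that meet $H$ in different sets. For a fixed $L$, the four values of this sum are within $6R$ of $0$, $M\Delta Q$, $2M\Delta Q$, and $3M\Delta Q$, respectively, so they are distinct if $\Delta Q\neq0$. If $\Delta Q=0$, then $L$ and $L\setminus\{j\}$ are labels by (E2). By (E3), the four values are then $0$, $\Delta x$, $\Delta y$, and $\Delta x+\Delta y$, which are again distinct. Hence $j$ has no ties. Furthermore, if $L$ is a label, then $\Delta Q\geq0$ by (E3), and in both cases we obtain
\begin{equation}\label{eq:welcome}
\partial_jP_0(L)<\partial_jP_0(C)<\partial_jP_0(Lab)\qquad\text{for }C\in\{La,Lb\}.
\end{equation}

\textit{Players $a$ and $b$.} We have
\[\partial_aP_0=x+z_b\ell+MQ,\qquad \partial_bP_0=y+z_a\ell+2MQ.\]
Since $M>3R$, tied coalitions have the same value of $Q$. Since $\ell\geq1$, distinct tied coalitions meet $H$ in different sets. By (E2), both of these sets are labels.

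Let $L_1,\ldots,L_4$ be the labels of inequality $e$. By (E1), the indifference classes of $a$ at the values $4e$, $4e+1$, $4e+2$, and $4e+3$ are
\[\{L_1a,L_3a\},\quad\{L_1ab,L_2a\},\quad\{L_3ab,L_4a\},\quad\{L_2ab,L_4ab\}.\]
For each variable, player $b$ has one class consisting of the coalitions $L_ob$ and one consisting of the coalitions $L_oab$, where $o$ runs over the occurrences of that variable. There are no other ties.

\smallskip
\textit{The game.} Let $\sigma=2^hs+\nu$. On labels, $\sigma$ is injective and has the sign of $s$. For an integer $K>2\max|\sigma|$, define $G$ by the utilities
\[u_a=K\partial_aP_0+(2z_b-1)\sigma,\qquad u_b=K\partial_bP_0-(2z_a-1)\sigma,\]
and $u_j=\partial_jP_0$ for $j\in H$. As $P_0$ has degree at most three, $G$ is $3$-additive. All constants can be chosen by summing absolute values of coefficients, which gives the claimed running time and number of bits.

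Since $P_0$ is integer-valued, $G$ retains all strict preferences given by $P_0$. The ties of $a$ are broken as
\begin{equation}\label{eq:a}
L_3a\succ_aL_1a,\quad L_1ab\succ_aL_2a,\quad L_4a\succ_aL_3ab,\quad L_2ab\succ_aL_4ab.
\end{equation}
All ties of $b$ are broken because $\sigma$ is injective on labels, so $G$ is strict. If $o$ and $o'$ are occurrences of the same variable with $s(o)=1$ and $s(o')=-1$, then
\begin{equation}\label{eq:b}
L_ob\succ_bL_{o'}b,\qquad L_{o'}ab\succ_bL_oab.
\end{equation}

\textit{Proof of (i).} Every move $m$ satisfies $P_0\cdot\delta(m)\geq0$, so equality holds for every move in a balanced set. Such a move is therefore made by $a$ or $b$ within one of the classes listed above. The players of $H$ in the receiving coalition gain by (\ref{eq:welcome}). If the other player from $\{a,b\}$ is there, she gains because $\ell\geq1$.

\smallskip
\textit{Proof of (ii).} The moves of a cycle form a balanced set, so they are all of the kind just described. For $i\in\{a,b\}$ and $C\ni i$, let $\phi_i(C)$ be the number of deviations in the cycle by moves $(i,\cdot,C)$, minus the number by moves $(i,C,\cdot)$. For a label $L$, the net changes of the census at $Lab$, $La$, and $Lb$ are
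\[\phi_a(Lab)+\phi_b(Lab),\qquad\phi_a(La)-\phi_b(Lab),\qquad\phi_b(Lb)-\phi_a(Lab).\]
All three vanish, so we may define
\[d(L)=\phi_a(Lab)=-\phi_a(La)=\phi_b(Lb)=-\phi_b(Lab).\]
Fix an inequality $e$, and suppose that the four moves given by (\ref{eq:a}) are used $t_1,\ldots,t_4$ times, in that order. Each of the eight coalitions in (\ref{eq:a}) appears in just one of these moves, whence
\begin{align*}
t_1&=d(L_1)=-d(L_3), & t_2&=d(L_1)=d(L_2),\\
t_3&=-d(L_3)=-d(L_4), & t_4&=d(L_2)=-d(L_4).
\end{align*}
The four numbers thus have a common value $\mu_e\geq0$, and $d(L_o)=s(o)\mu_e$ for each occurrence $o$ in $e$. Since $b$ moves only within her classes, the sum of $\phi_b(L_ob)=d(L_o)$ over the occurrences of any variable is zero. This says that the variable cancels.

If $\mu=0$, then only copies of $b$ deviate, and $\phi_b=0$. Their total gain $\sum_C\phi_b(C)u_b(C)$ is then zero, although every deviation has a positive gain. Hence $\mu$ is a refutation, and the cycle clearly has length at least $\max_e\mu_e$. If $\mu_e>0$, then each label of $e$ is at some time the part in $H$ of the composition of a coalition. Copies of players in $H$ never deviate, so distinct labels use disjoint sets of these copies. This proves (ii).

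\smallskip
\textit{Proof of (iii) and (iv).} If $\Sigma$ has a solution, then no replica has a cycle by (ii), and $G$ is subset-neutral by Theorem~\ref{thm:char}. Conversely, let $P$ represent $G$, with weights $w$, and define
\[\gamma(L)=\partial_aP(Lab)-\partial_aP(La)=\partial_bP(Lab)-\partial_bP(Lb)=\sum_{S\subseteq L}w(Sab).\]
We have $\gamma(L)>0$ because $Lab\succ_aLa$. Adding the four comparisons in (\ref{eq:a}) gives
\[\gamma(L_1)+\gamma(L_2)>\gamma(L_3)+\gamma(L_4),\]
and adding the two in (\ref{eq:b}) gives $\gamma(L_o)<\gamma(L_{o'})$. Assign to each variable the largest value of $\gamma(L_o)$ over its occurrences on a left side, or, if it has none, the smallest value over its occurrences on a right side. (A variable that does not occur receives the value $\gamma(\emptyset)$.) The assigned value is at least $\gamma(L_o)$ for all left occurrences and at most $\gamma(L_o)$ for all right occurrences. It follows that the assignment solves $\Sigma$. If $w$ is integral, the values are positive integers that are at most $2^h\max_S|w(S)|$. \qed
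\end{proof}

The following observation will supply the function $Q$ in our encodings.

\begin{lemma}\label{lem:Q}
Let $E$ be affine and let $U\geq1$ be an integer upper bound on $|E|$. The quadratic function $Q_E=E\cdot(2^{h+1}U+\nu)$ has the same sign as $E$ and is injective on the sets where $E\neq0$.
\end{lemma}

\begin{proof}
The second factor is positive. Since $|E\nu|<2^hU$, the integer nearest to $Q_E/(2^{h+1}U)$ is $E$. Hence $Q_E$ determines $E$, and if $E\neq0$ it also determines $\nu$. \qed
\end{proof}

\section{Lower bounds}

In this section, we apply Lemma~\ref{lem:game} twice. We first show that the bounds in Lemma~\ref{lem:balanced}, Theorem~\ref{thm:char}, and Proposition~\ref{prop:weights} are of the right order, and we then determine the complexity of recognizing neutrality.

\begin{theorem}\label{thm:lower}
Let $n\geq22$ and $T=2^{n-22}$. There are strict $3$-additive games $G$ and $G'$, with $n$ players and integer values of $O(n)$ bits, that have the following properties.
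\begin{enumerate}[(a)]
\item $G$ is not subset-neutral. For $r\geq2^{n+1}$, the replica $G^r$ has a cycle of welcome moves, and under some quota system it has no individually stable partition.
\item For $r<T$, the replica $G^r$ has no cycle, and hence it has a Nash stable partition under every quota system.
\item Every cycle in every replica of $G$ has length at least $2^T$.
\item $G'$ is subset-neutral, but all integer weights for it satisfy $\max_S|w(S)|\geq2^{T-n+2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take variables $\alpha_0,\ldots,\alpha_{T+1}$ and $\beta_0,\ldots,\beta_{2T}$, where $\alpha_p$ has number $4p$ and $\beta_q$ has number $2q+1$. Write $A_p=\alpha_{p+1}-\alpha_p$ and $B_q=\beta_{q+1}-\beta_q$. The system $\Sigma$ consists of the following inequalities $(f,t)$, where $0\leq t<T$ in the first three rows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(0,t): & \alpha_t+\beta_{2t+1}>\beta_{2t}+\alpha_{t+1}, & \text{i.e., } B_{2t}>A_t;\\
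(1,t): & \alpha_t+\beta_{2t+2}>\beta_{2t+1}+\alpha_{t+1}, & \text{i.e., } B_{2t+1}>A_t;\\
(2,t): & \alpha_{t+2}+\beta_{2t}>\beta_{2t+2}+\alpha_{t+1}, & \text{i.e., } A_{t+1}>B_{2t}+B_{2t+1};\\
(3,0): & \alpha_1+\beta_0>\beta_0+\alpha_0, & \text{i.e., } A_0>0;\\
(4,0): & \alpha_T+\beta_0>\beta_0+\alpha_{T+1}, & \text{i.e., } 0>A_T.
\end{array}
\]
Inequality $(f,t)$ has number $5t+f$. Let $\Sigma'$ be obtained by replacing the last inequality with $\alpha_{T+1}+\beta_0>\beta_0+\alpha_T$, i.e., $A_T>0$. Both systems imply $A_T>2^TA_0>0$. Thus $\Sigma$ has no solution, while $\Sigma'$ is solved by taking $A_t=5^t$ and $B_{2t}=B_{2t+1}=2\cdot5^t$.

We encode either system on a set $H$ of $h=n-2$ players. The first $n-22$ are \textit{digits}, and we regard $t=\sum_{j\leq n-22}2^{j-1}z_j$ as an affine function. The other twenty are \textit{markers} $\rho_{f,k}$, for $0\leq f\leq4$ and $1\leq k\leq4$. The label of the $k$th term of inequality $(f,t)$ consists of $\rho_{f,k}$ and the digits that spell $t$.

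For a fixed marker, the number of the inequality is $5t$ plus a constant, and the number of the variable is $4t$ plus a constant. We can therefore satisfy (E1) by taking $x$ to be $20t$ and $y$ to be $16t$, each plus a linear combination of marker indicators, and by taking
\[\ell=1+\sum_f\big(z_{\rho_{f,2}}+z_{\rho_{f,3}}\big),\qquad s=\sum_f\big(z_{\rho_{f,1}}+z_{\rho_{f,2}}-z_{\rho_{f,3}}-z_{\rho_{f,4}}\big).\]
Let $E$ be the number of markers present minus one. Let $\zeta_0,\ldots,\zeta_7$ be the indicators of the eight markers with $f\in\{3,4\}$, and define
\[Q=T^8Q_E+t\sum_{p=0}^7T^p\zeta_p.\]
The second summand lies between $0$ and $T^8-1$, so $Q$ determines both summands. If $E\neq0$, the first is nonzero and determines the set by Lemma~\ref{lem:Q}. If $E=0$, the first is zero and the set has exactly one marker. The second then vanishes exactly when the set is a label. Otherwise it equals $tT^p$ with $1\leq t<T$, which determines $t$ and $p$, and thus the set. This proves (E2). Removing the marker from a label gives $Q=T^8Q_E<0$. Removing digit $j$ from a label gives a label with the same marker, and it decreases $x$ by $20\cdot2^{j-1}$ and $y$ by $16\cdot2^{j-1}$. This proves (E3). All coefficients have $O(n)$ bits.

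Let $G$ and $G'$ be the games that Lemma~\ref{lem:game} gives for $\Sigma$ and $\Sigma'$. By part (iii) of that lemma, $G'$ is subset-neutral and $G$ is not. By Theorem~\ref{thm:char}, some replica of $G$ has a cycle, so $G$ has a balanced set of moves. These moves are welcome by part (i), and (a) follows from Lemma~\ref{lem:balanced}.

Consider any cycle in a replica $G^r$, and let $\mu$ be the refutation given by part (ii). The linear forms $A_0,\ldots,A_T,B_0,\ldots,B_{2T-1}$ are linearly independent, so each of them cancels. The forms $B_q$ give $\mu_{0,t}=\mu_{1,t}=\mu_{2,t}$ for all $t$. The forms $A_p$ then give
\[\mu_{2,T-1}=\mu_{4,0},\qquad\mu_{2,t-1}=2\mu_{2,t}\ \ (1\leq t<T),\qquad\mu_{3,0}=2\mu_{2,0}.\]
Since $\mu\neq0$, all of its entries are positive, and $\mu_{3,0}=2^T\mu_{4,0}\geq2^T$. This proves (c). The marker $\rho_{0,1}$ belongs to $T$ labels, so $r\geq T$, which proves (b).

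Finally, every solution of $\Sigma'$ in positive integers has $A_0\geq1$, and hence $\alpha_{T+1}>A_T>2^T$. Part (iv) now gives (d). \qed
\end{proof}

In particular, the class of strict games whose first $2^{n-22}-1$ replicas enjoy all the guarantees in Theorem~\ref{thm:char} is larger than the class of strict subset-neutral games, while at $2^{n+1}$ copies the two classes coincide. Part (d) separates the two representations introduced by Suksompong (2015). The game $G'$ is described by $O(n^3)$ subset-additive values of $O(n)$ bits each, but once the members of each team must agree on its value, a single integer weight needs exponentially many bits.

The next theorem shows that there is no efficient test for neutrality. Its proof combines Lemma~\ref{lem:game} with three familiar ideas: writing Horn rules as linear inequalities (Dobkin et al., 1979), passing to succinct instances (Papadimitriou and Yannakakis, 1986), and packing several equations into one, as in the hardness proof for knapsack (Karp, 1972).

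\begin{theorem}\label{thm:exp}
Given a $3$-additive game by its integer values in binary, it is EXP-complete to decide each of the following: whether the game is subset-neutral, whether no replica has a cycle, and whether no replica has a cycle of welcome moves. The hardness holds even for strict games.
\end{theorem}

\begin{proof}
The first property is the feasibility of the linear program in the proof of Proposition~\ref{prop:weights}. By Gordan's theorem and Lemma~\ref{lem:balanced}, the second and third are the feasibility of the constraints $P\cdot\delta(m)\geq1$ over all moves and over all welcome moves, respectively. These programs have size $2^{O(n)}$, so the three problems are in EXP. For the games of Lemma~\ref{lem:game}, the three properties coincide, by Theorem~\ref{thm:char} and part (i) of the lemma. As EXP is closed under complement, it suffices to do the following. Given a fixed deterministic one-tape machine that runs in exponential time, and an input, we construct in polynomial time an encoding of a system that is solvable exactly when the input is rejected.

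Consider the table of the computation, in which each entry is determined by three adjacent entries of the previous row. Introduce an atom for each statement that a given entry has a given content, and one for each such statement about two adjacent entries of a row. Add an atom $0$ that stands for truth, and number the other atoms by positive integers, row by row, with single entries before pairs. The computation is then described by rules $p\wedge q\to g$ with $p,q<g$. The first row and the boundary follow from $0\wedge0$, a pair follows from its two entries, and an entry follows from a pair and an entry of the previous row. We may assume that the input is accepted exactly when one specified atom $g^*$ is derivable from $0$. The rules can be listed so that each is computable in polynomial time from its index and the input.

Let $\Sigma$ have variables $\alpha_*,\beta_*$ and $\alpha_g,\beta_g$ for all atoms $g$, and the inequalities
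\[
\begin{array}{l@{\qquad}l}
\alpha_*+\beta_*>\beta_*+\alpha_0, & \\
\alpha_{g^*}+\beta_*>\beta_*+\alpha_*, & \\
\alpha_g+\beta_*>\beta_g+\alpha_* & \text{for every atom } g,\\
\alpha_p+\beta_q>\beta_*+\alpha_g & \text{for every rule } p\wedge q\to g.
\end{array}
\]
Adding a constant to all variables of one sort preserves solutions, so we may set $\alpha_*=\beta_*=0$. By induction, any solution then has $\beta_g<\alpha_g<0$ for every derivable $g$. Since $\alpha_{g^*}>0$, there is no solution if the input is accepted. If it is rejected, let $W>4^{g^*}$. Set $\alpha_g=-4^g$ for derivable $g$, set $\alpha_g=W-4^g$ for all other $g$, and set $\beta_g=\alpha_g-1$. The inequalities of the first three kinds clearly hold. The inequality of a rule holds because $4^p+4^q+1<4^g$, and because $p$ or $q$ is not derivable whenever $g$ is not.

It remains to encode $\Sigma$. Repeat an inequality until the number of inequalities is a power of two, and number the inequalities and the variables from zero. The occurrences then correspond to all binary strings of some polynomial length. In polynomial time we construct a circuit of NAND gates that maps an occurrence $o$ to the bits of $x(o)$ and $y(o)$ and to the bits $\ell(o)-1$ and $(s(o)+1)/2$. We may assume that every input feeds a gate. Let $H$ have a player for each input, a player for each gate, and an additional slack player for each gate. A gate $j$ with incoming wires $j_1,j_2$ and slack player $j'$ gives the equation
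\[z_{j_1}+z_{j_2}+2z_j+z_{j'}-3=0.\]
This equation holds for some value of $z_{j'}\in\{0,1\}$ exactly when $z_j$ is the NAND of $z_{j_1}$ and $z_{j_2}$, and that value is unique. Multiply the left sides by distinct powers of 4 and let $E$ be their sum. Each left side lies between $-3$ and $2$, so $E=0$ exactly when all equations hold.

For each occurrence $o$ there is thus exactly one set $L_o$ with input $o$ and $E(L_o)=0$, and we take it as the label. The functions $x,y,\ell,s$ are read off the output wires by affine formulas, with $\ell\geq1$, which gives (E1). Taking $Q=Q_E$ gives (E2) by Lemma~\ref{lem:Q}. Every indicator has a positive coefficient in $E$, so removing a player from a label makes $E$, and hence $Q$, negative. This gives (E3), and Lemma~\ref{lem:game} completes the reduction. \qed
\end{proof}

By the time hierarchy theorem, none of the three problems can be solved in polynomial time, and this conclusion needs no unproven assumption. For comparison, Brandt et al.\ (2023) and Zech and Bullinger (2025) proved coNP-hardness, in several classes of hedonic games, for the related question of whether deviations must converge from a given partition of a single game. Our construction uses teams of size three, and we do not know whether Theorems~\ref{thm:lower} and~\ref{thm:exp} extend to additively separable games, where teams have size at most two.

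\end{document}
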